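# Generic Solvability and Regularization of Variational Inequalities with Strongly Hypomonotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alber, Butnariu and Ryazantseva used strongly hypomonotone operators to approximate monotone ones, keeping the hypomonotonicity constant below the regularization parameter. We ask what happens when the operator of the problem is itself only strongly hypomonotone, with an arbitrary constant. The space is reflexive, smooth and strictly convex. The operator is demiclosed, convex valued and locally bounded, and it is coercive if the constraint set is unbounded. We prove that the variational inequality is solvable for a residual set of right-hand sides. For these, the Tikhonov-Browder approximants of maximal norm converge weakly, and under the Kadeč-Klee property strongly, to the unique solution of maximal norm. Two constructions show the limits of this result. In $\ell_2$, the right-hand sides without a solution can include any prescribed $\sigma$-compact set. In $\ell_p$, $2<p<\infty$, other choices of approximants can converge weakly to a non-solution for a generic right-hand side in a ball.

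Mathematics Subject Classification (2020): Primary 47J20, 47J06; Secondary 47H05, 47H14, 54E52.

Key words: Strongly hypomonotone operator, Variational inequality, Regularization method, Baire category, Maximal norm solution.

## 1 Introduction

Throughout, $X$ is a real reflexive Banach space with a smooth and strictly convex norm, $J$ is its normalized duality mapping, and $\Omega\subseteq X$ is nonempty, closed and convex. Given $A:\Omega\to2^{X^*}$ and $f\in X^*$, we study the problem

$$\langle Ax-f,\,y-x\rangle\ge0,\quad\forall y\in\Omega,\tag{1}$$

and its Tikhonov-Browder regularizations

$$\langle (A+\alpha J)x-f,\,y-x\rangle\ge0,\quad\forall y\in\Omega.\tag{2}$$

For $\alpha\ge0$, let $\mathcal S_\alpha(f)$ be the set of $x\in\Omega$ for which (2) holds with one element of $Ax$, independent of $y$, in place of $Ax$. Thus $\mathcal S_0(f)$ is the solution set of (1). Our assumptions are the following.

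(**A1**) $A$ has nonempty convex values and is locally bounded on $\Omega$. It is also demiclosed: if $x^n\to x$, $\xi^n\in Ax^n$ and $\xi^n\rightharpoonup\xi$, then $\xi\in Ax$.

(**A2**) For some $h>0$, $A$ is *strongly $h$-hypomonotone*:

$$\langle\xi-\zeta,\,x-y\rangle\ge-h(\|x\|-\|y\|)^2,\quad\forall x,y\in\Omega,\ \xi\in Ax,\ \zeta\in Ay.\tag{3}$$

(**A3**) Either $\Omega$ is bounded, or $A$ is coercive: for some $z^0\in\Omega$, we have $\inf_{\xi\in Ax}\langle\xi,x-z^0\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ in $\Omega$.

Every single-valued demicontinuous operator satisfies (**A1**). Condition (3) comes from Alber, Butnariu and Ryazantseva [1]; see [2] for the surrounding theory. In [1] the operator $A$ is monotone. Condition (3) is imposed on approximations $A_k$, with constants $h_k<\alpha_k$ and $h_k/\alpha_k\to0$. Each regularized problem is then monotone. We ask whether (3) supports an existence and regularization theory of its own: *if $h$ is fixed, is (1) solvable, and do solutions of (2) approach its solutions as $\alpha\to0$?*

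The classical existence theorems require monotonicity (Minty [13], Browder [5], Hartman and Stampacchia [9]) or a substitute such as pseudomonotonicity (Brézis [3]). Results for hypomonotone operators usually let the regularization outweigh the lack of monotonicity. This is also so in the recent Hilbert space theorem of Brito, Lara and Yuan [4, Corollary 3.12].

For ordinary hypomonotonicity, where the right side of (3) is $-h\|x-y\|^2$, solvability can fail on a whole ball of right-hand sides. By Lin and Sternfeld [12], the unit ball $\Omega$ of $\ell_2$ has a Lipschitz self-map $F$ with $d=\inf_x\|x-Fx\|>0$. The operator $A=I-F$ is Lipschitz, hence hypomonotone. A solution $x$ of (1) is the projection of $Fx+f$ onto $\Omega$, so there is none when $\|f\|<d$.

Strong hypomonotonicity turns out to lie strictly between these two situations. Recall that a set is *residual* if it contains a dense $G_\delta$ set.

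- Under (**A1**)-(**A3**), problem (1) is solvable for a residual set of $f$. For these $f$, the maximal norm solutions of (2) converge weakly, together with their norms, to the unique maximal norm solution of (1) (Theorem 2.1).
- If $\Omega$ and $A(\Omega)$ are bounded, this convergence survives uniform perturbations of the data within the same class. No relation between the errors and $\alpha$ is needed (Theorem 3.1).
- Solvability can fail for arbitrarily small $h$. In $\ell_2$ it can fail on any prescribed $\sigma$-compact set of right-hand sides (Theorem 4.1).
- Some rule for choosing among the solutions of (2) is necessary, even for generic $f$, in $\ell_p$ with $2<p<\infty$ (Theorem 5.1).

Three earlier lines of work are close to Theorem 2.1. Calvert and Webb [6] and Hess [10] studied operators with $\limsup\langle Ax^n,x^n-x\rangle\ge0$ whenever $x^n\rightharpoonup x$. Adding $\alpha J$ to such an operator restores compactness and leads to density of the range. Our Lemma 2.2 is a version of that argument. For gradients, generic solvability follows from Stegall's variational principle [16]. For monotone operators, generic stability follows from Kenderov's theorem [11] applied to the inverse operator.

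Our operators need not have a potential, and Theorem 5.1 shows that the analogue of Kenderov's theorem is false for their inverses. To our knowledge, generic solvability under (3) has not been proved before.

## 2 Generic Solvability and Operator Regularization

This section is devoted to our main result.

**Theorem 2.1.** *Assume* (**A1**)-(**A3**).

(i) *For every $f\in X^*$ and every $\alpha>0$, the set $\mathcal S_\alpha(f)$ is nonempty and has a unique element $x_\alpha(f)$ of maximal norm.*

(ii) *There is a residual set $\mathcal G\subseteq X^*$ such that, for each $f\in\mathcal G$, problem* (1) *is solvable and has a unique solution $\bar x(f)$ of maximal norm. If $f\in\mathcal G$, $f^k\to f$ and $0<\alpha_k\to0$, then*

$$x_{\alpha_k}(f^k)\rightharpoonup\bar x(f)\quad\text{and}\quad\|x_{\alpha_k}(f^k)\|\to\|\bar x(f)\|.$$

*In particular, the convergence is strong if $X$ has the Kadeč-Klee property.*

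Taking $\Omega=X$, we see that every coercive, demicontinuous, strongly hypomonotone operator has residual range.

It suffices to prove the theorem for bounded $\Omega$. Indeed, suppose that $A$ is coercive and fix $n\ge1$. For large $R>\|z^0\|$ we have $\langle\xi+\alpha Jx-f,x-z^0\rangle>0$ whenever $\|x\|\ge R$, $\xi\in Ax$, $\alpha\ge0$ and $\|f\|_*<n$. For such $f$, all solutions of (2) on $\Omega$, and all solutions on $\Omega\cap\{\|x\|\le R\}$, have norm less than $R$. By convexity the two problems have the same solutions. The bounded case therefore gives a suitable residual subset of each ball $\{\|f\|_*<n\}$, and we take the union of these sets.

For the rest of the section, $\|x\|\le R$ on $\Omega$. We use that $J$ is single valued, demicontinuous and strictly monotone, and that

$$\langle Jz,z-x\rangle\ge\|z\|(\|z\|-\|x\|),\tag{4}$$

$$x\in\mathcal S_\alpha(f)\iff x\in\mathcal S_0(f-\alpha Jx).\tag{5}$$

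We also use the minimax theorem [14]: $\max_C\inf_D=\inf_D\max_C$ for a function which is affine and continuous in each variable, when $C$ is compact and convex and $D$ is convex.

The proof is divided into lemmas. For $r\ge0$, define the closed convex set

$$V(f,r)=\{x\in\Omega:\ \langle\zeta-f,y-x\rangle\ge-h(\|y\|-r)^2\ \text{ for all }y\in\Omega,\ \zeta\in Ay\}.$$

The first lemma adapts Minty's argument.

**Lemma 2.1.** (a) *$x\in\mathcal S_0(f)$ if and only if $x\in V(f,\|x\|)$.*

(b) *If $x^k\in\mathcal S_0(f^k)$, $f^k\to f$, $x^k\rightharpoonup x$ and $\|x^k\|\to r$, then $x\in V(f,r)$.*

(c) *If $x\in V(f,r)$ and $z\in\mathcal S_0(\eta)$, then $\langle\eta-f,z-x\rangle\ge-h(\|z\|-r)^2$.*

**Proof.** The direct implication in (a) follows by adding (1) and (3). Conversely, let $x\in V(f,\|x\|)$ and $y\in\Omega$. For $t\in(0,1)$ and $\zeta_t\in A(x+t(y-x))$ we get

$$\langle\zeta_t-f,y-x\rangle\ge-ht\|y-x\|^2.$$

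By (**A1**), along some sequence $t\to0$ the vectors $\zeta_t$ converge weakly to an element $\xi_y\in Ax$. It satisfies $\langle\xi_y-f,y-x\rangle\ge0$. The set $Ax$ is convex and weakly compact, so the minimax theorem gives one $\xi\in Ax$ which serves all $y$.

Part (b) follows from (a) by passing to the limit. For (c), choose $\zeta\in Az$ with $\langle\eta-\zeta,z-x\rangle\ge0$, and add the inequality defining $V(f,r)$ at $(z,\zeta)$. □

Thus a weak limit of approximate solutions is a solution provided that no norm is lost in the limit. For fixed $\alpha>0$, none is lost.

**Lemma 2.2.** *Let $\alpha>0$. Let $\{\Omega_\nu\}$ be a net of subsets of $\Omega$ such that every point of $\Omega$ eventually belongs to $\Omega_\nu$. Suppose that $x^\nu$ solves* (2) *with $\Omega_\nu$ in place of $\Omega$. Then, along a subnet, $x^\nu\rightharpoonup x\in\mathcal S_\alpha(f)$ and $\|x^\nu\|\to\|x\|$.*

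**Proof.** Let $\xi^\nu\in Ax^\nu$ be the element occurring in the inequality for $x^\nu$. Pass to a subnet with $x^\nu\rightharpoonup x\in\Omega$, $Jx^\nu\rightharpoonup u$ and $\|x^\nu\|\to r$. For $y\in\Omega$ and $\zeta\in Ay$, we eventually have

$$\langle\zeta+\alpha Jx^\nu-f,y-x^\nu\rangle\ge-h(\|y\|-\|x^\nu\|)^2.$$

Hence

$$\langle\zeta-f,y-x\rangle+\alpha\langle u,y\rangle-\alpha r^2\ge-h(\|y\|-r)^2.\tag{6}$$

Put $(y,\zeta)=(x^\nu,\xi^\nu)$ in (6). Eventually $x\in\Omega_\nu$, and then $\langle\xi^\nu-f,x^\nu-x\rangle\le\alpha\langle Jx^\nu,x-x^\nu\rangle$. In the limit we obtain $2\alpha(\langle u,x\rangle-r^2)\ge0$.

Since $\|u\|_*\le r$ and $\|x\|\le r$, it follows that $\|x\|=r$ and $u=Jx$. Now (6) says that $x\in V(f-\alpha Jx,\|x\|)$. Apply Lemma 2.1(a) and (5). □

We need the following finite-dimensional fact. Let $C$ be a nonempty compact convex subset of a finite-dimensional space $E$. Let $F:C\to2^{E^*}$ have bounded range, closed graph and nonempty convex values. Then there are $x\in C$ and $\varphi\in Fx$ with $\langle\varphi,y-x\rangle\ge0$ for all $y\in C$. This is Kakutani's theorem applied to $(x,\varphi)\mapsto\operatorname{argmin}_C\varphi\times Fx$.

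**Lemma 2.3.** *Assertion* (i) *of Theorem 2.1 holds.*

**Proof.** Let $C$ run over the convex hulls of finite subsets of $\Omega$, directed by inclusion. By (**A1**), the fact just quoted applies to

$$Fx=(Ax+\alpha Jx-f)|_{\operatorname{span}C},\quad x\in C.\tag{7}$$

Lemma 2.2 then shows that $\mathcal S_\alpha(f)\ne\emptyset$. The same lemma, with $\Omega_\nu=\Omega$, shows that the norm attains its supremum on $\mathcal S_\alpha(f)$. If $x,z\in\mathcal S_\alpha(f)$ have equal norms, then (2) and (3) give $\alpha\langle Jx-Jz,x-z\rangle\le0$. Hence $x=z$. □

Put

$$m_\alpha(f)=\|x_\alpha(f)\|,\qquad m(f)=\sup_{\alpha>0}m_\alpha(f).$$

The next lemma supplies lower bounds for these functions.

**Lemma 2.4.** *Suppose that $z\in\Omega$ and $\mu,\varepsilon\ge0$ satisfy*

$$\langle\xi-f,z-x\rangle\le h(\|z\|-\|x\|)^2-\mu(\|z\|-\|x\|)+\varepsilon\tag{8}$$

*for all $x\in\Omega$ and $\xi\in Ax$. If $\alpha,\delta>0$ and*

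$$h\delta^2+\varepsilon<(\mu-\alpha\|z\|)\delta,\tag{9}$$

*then $m_\alpha(f)\ge\|z\|-\delta$.*

**Proof.** We may assume that $s=\|z\|-\delta>0$. If $\|x\|=s$, then $\langle Jx,z-x\rangle\le\|z\|\delta$. So (8) and (9) give

$$\langle\xi+\alpha Jx-f,z-x\rangle<0\quad\text{for }\|x\|=s,\ \xi\in Ax.$$

By (4), we also have $\langle-Jz,z-x\rangle<0$ for $\|x\|\le s$.

Repeat the preceding proof with sets $C$ containing $z$, and modify (7) as follows. For $\|x\|>s$, keep $Fx$. For $\|x\|<s$, replace it by the restriction of $-Jz$. For $\|x\|=s$, take the convex hull of these two values.

The new mapping has bounded range, closed graph and nonempty convex values. Testing with $y=z$ shows that a solution of its variational inequality has norm greater than $s$. Such a solution therefore solves (2) on $C$. By Lemma 2.2, $\mathcal S_\alpha(f)$ has an element of norm at least $s$. □

**Lemma 2.5.** *If $f^k\to f$ and $0<\alpha_k\to0$, then $\liminf_k m_{\alpha_k}(f^k)\ge m(f)$. Consequently, $m$ is lower semicontinuous and $m(f)=\lim_{\alpha\to0^+}m_\alpha(f)$.*

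**Proof.** Let $\lambda>0$ and $z=x_\lambda(f)$, and suppose that $z\ne0$. By Lemma 2.1(a), (4) and (5), inequality (8) holds for the right-hand side $f^k$, with $\mu=\lambda\|z\|$ and $\varepsilon=2R\|f^k-f\|_*$. If $0<\delta<\mu/h$, then (9) holds with $\alpha=\alpha_k$ for large $k$. Thus $\liminf_k m_{\alpha_k}(f^k)\ge\|z\|-\delta$. Let $\delta\to0$ and take the supremum over $\lambda$. □

We come to the main step. It uses a penalization in the spirit of Ekeland [8], followed by a displacement along a ray as in Stechkin's work on nearest points [15]. A displacement of order $t$ changes $m$ by $O(t)$. The error allowed by (3) is then $O(t^2)$, which is negligible compared with $t$.

**Lemma 2.6.** *For each $\varepsilon>0$, the interior $\mathcal D_\varepsilon$ of the set*

$$\{g\in X^*:\ \|x\|\ge m(g)-\varepsilon\ \text{ for all }x\in V(g,m(g))\}$$

*is dense in $X^*$.*

**Proof.** Fix $f\in X^*$ and $\rho>0$. Put $L=(R+1)/\rho$ and

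$$\sigma=\sup\{\|z\|-L\|\eta-f\|_*:\ \eta\in X^*,\ z\in\mathcal S_0(\eta)\}\le R.$$

Apply (5) to $x_\alpha(g)$ and let $\alpha\to0$. This gives

$$m(g)\le\sigma+L\|g-f\|_*,\quad\forall g\in X^*.$$

In particular, $\sigma\ge0$. Given $t\in(0,1)$, choose $\eta$ and $z\in\mathcal S_0(\eta)$ with $\|z\|-L\|\eta-f\|_*>\sigma-t$. Then $\|\eta-f\|_*<\rho$ and

$$m(g)\le\|z\|+t+L\|g-\eta\|_*,\quad\forall g\in X^*.\tag{10}$$

Let $g^0=\eta+tJz$. By (5), $z\in\mathcal S_t(g^0)$, so $m(g^0)\ge\|z\|$. By Lemma 2.5, the set

$$O=\{g:\ \|g-g^0\|_*<t^2,\ m(g)>\|z\|-t\}$$

is an open neighborhood of $g^0$. With $M=1+L(R+1)$, inequality (10) yields

$$\big|\,m(g)-\|z\|\,\big|\le Mt,\quad\forall g\in O.\tag{11}$$

Let $g\in O$ and $x\in V(g,m(g))$. By Lemma 2.1(c) and (11),

$$\langle\eta-g,z-x\rangle\ge-hM^2t^2.$$

Substitute $\eta-g=-tJz+(g^0-g)$, divide by $t$, and use (4). We obtain

$$\|z\|(\|z\|-\|x\|)\le(hM^2+2R)t.$$

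If $\|x\|\le\|z\|$, the left side is at least $(\|z\|-\|x\|)^2$. So in all cases

$$m(g)-\|x\|\le Mt+\sqrt{(hM^2+2R)t}.$$

The constant $M$ does not depend on $t$. For small $t$ we therefore have $O\subseteq\mathcal D_\varepsilon$ and $\|g^0-f\|_*<2\rho$. □

A real-valued lower semicontinuous function on a Banach space is continuous at the points of a residual set. Hence

$$\mathcal G=\{f:\ m\text{ is continuous at }f\}\cap\bigcap_{n\ge1}\mathcal D_{1/n}\tag{12}$$

is residual. The following lemma finishes the proof of Theorem 2.1.

**Lemma 2.7.** *For $f\in\mathcal G$, the set $V(f,m(f))$ has exactly one element of norm at most $m(f)$. This element has norm $m(f)$, and it has all the properties claimed for $\bar x(f)$ in Theorem 2.1*(ii).

**Proof.** By (12), all elements of the convex set $V(f,m(f))$ have norm at least $m(f)$. By strict convexity, at most one has norm equal to $m(f)$.

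Let $f^k\to f$, $0<\alpha_k\to0$ and $x^k=x_{\alpha_k}(f^k)$. We have $\|x^k\|\le m(f^k)\to m(f)$, so Lemma 2.5 gives $\|x^k\|\to m(f)$. By (5) and Lemma 2.1(b), every weak subsequential limit of $\{x^k\}$ belongs to $V(f,m(f))$, and its norm is at most $m(f)$. Thus the element in question, say $\bar x$, exists, and $x^k\rightharpoonup\bar x$. Since $\|\bar x\|=m(f)$, Lemma 2.1(a) shows that $\bar x$ solves (1).

Finally, let $z$ be any solution of (1). By (5), $\|z\|\le m(f+tJz)$ for every $t>0$. Continuity of $m$ at $f$ gives $\|z\|\le m(f)$. If equality holds, then $z\in V(f,m(f))$, so $z=\bar x$. □

## 3 A Stability Theorem

We now allow errors in all the data. Suppose that $A_k$, $f^k$ and $\Omega_k$ satisfy the following condition.

(**A4**) Each $\Omega_k$ is nonempty, closed and convex. Each $A_k:\Omega_k\to2^{X^*}$ satisfies (**A1**) and (**A2**), with the same $h$ as $A$. There are numbers $\varepsilon_k\to0$ such that:

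(**A4-1**) $\|f^k-f\|_*\le\varepsilon_k$;

(**A4-2**) for all $x\in\Omega$ and $\xi\in Ax$, there are $x'\in\Omega_k$ and $\xi'\in A_kx'$ with $\|x-x'\|+\|\xi-\xi'\|_*\le\varepsilon_k$;

(**A4-3**) every point of $\Omega_k$ is within distance $\varepsilon_k$ of a point of $\Omega$.

When $A(\Omega)$ is bounded and all the sets lie in a fixed ball, (**A4-1**)-(**A4-3**) follow from the proximity requirements of [1].

**Theorem 3.1.** *Assume* (**A1**), (**A2**) *and* (**A4**)*, and let $\Omega$ and $A(\Omega)$ be bounded. Let $f$ belong to the residual set* (12)*, and let $0<\alpha_k\to0$. Denote by $x^k$ the maximal norm solution of*

$$\langle(A_k+\alpha_kJ)x-f^k,\,y-x\rangle\ge0,\quad\forall y\in\Omega_k.$$

*Then $x^k\rightharpoonup\bar x(f)$ and $\|x^k\|\to\|\bar x(f)\|$.*

**Proof.** Choose $R$ so that $\Omega$ and all $\Omega_k$ lie in the ball of radius $R$ about the origin. The vectors $x^k$ exist by Theorem 2.1(i). Pick $w^k\in\Omega$ with $\|w^k-x^k\|\le\varepsilon_k$.

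Apply (5) and Lemma 2.1(a) to $A_k$, and test at the points supplied by (**A4-2**). All the vectors involved are uniformly bounded. We obtain numbers $0\le\gamma_k=O(\varepsilon_k+\alpha_k)$ such that

$$\langle\xi-f,x-w^k\rangle\ge-h(\|x\|-\|w^k\|)^2-\gamma_k,\quad\forall x\in\Omega,\ \xi\in Ax.\tag{13}$$

We first show that $\limsup\|x^k\|\le m(f)$. Suppose that $\|w^k\|\to r>0$ along a subsequence, and fix $t>0$. By (13) and (4), inequality (8) holds for the right-hand side $f+tJw^k$, with $z=w^k$, $\mu=t\|w^k\|$ and $\varepsilon=\gamma_k$. Take $\alpha=t/2$ and $0<\delta<tr/(2h)$. For large $k$ in the subsequence, Lemma 2.4 gives

$$m(f+tJw^k)\ge\|w^k\|-\delta.$$

Hence $r\le\sup\{m(g):\|g-f\|_*\le tR\}$. Letting $t\to0$, we get $r\le m(f)$.

For the opposite estimate, let $\lambda>0$ and suppose that $z=x_\lambda(f)\ne0$. Let $\zeta\in Az$ be the element occurring in its inequality. By (4),

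$$\langle\zeta-f,z-y\rangle\le-\lambda\|z\|(\|z\|-\|y\|),\quad\forall y\in\Omega.$$

Let $(z^k,\zeta^k)$ approximate $(z,\zeta)$ as in (**A4-2**). By (3) and (**A4-3**), uniformly in $x\in\Omega_k$ and $\xi\in A_kx$,

$$\begin{aligned}\langle\xi-f^k,z^k-x\rangle&\le h(\|z^k\|-\|x\|)^2+\langle\zeta^k-f^k,z^k-x\rangle\\&\le h(\|z^k\|-\|x\|)^2-\lambda\|z\|(\|z^k\|-\|x\|)+O(\varepsilon_k).\end{aligned}$$

Apply Lemma 2.4 to $A_k$, $\Omega_k$, $f^k$ and $\alpha_k$. It gives $\liminf\|x^k\|\ge\|z\|-\delta$ whenever $0<\delta<\lambda\|z\|/h$. Thus $\liminf\|x^k\|\ge m(f)$.

We have proved that $\|x^k\|\to m(f)$. By (13), every weak subsequential limit of $\{x^k\}$ lies in $V(f,m(f))$ and has norm at most $m(f)$. By Lemma 2.7, it equals $\bar x(f)$. □

## 4 Variational Inequalities without Solutions

The set $\mathcal G$ in Theorem 2.1 cannot in general be the whole of $X^*$, however small $h$ is.

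**Theorem 4.1.** *Let $h>0$.*

(i) *If $X$ is separable and infinite-dimensional, there is a coercive, demicontinuous, strongly $h$-hypomonotone operator $A:X\to X^*$ with no zero.*

(ii) *Let $X=\ell_2$ and let $Q\subseteq\ell_2$ be $\sigma$-compact. There are a bounded closed convex set $\Omega$ with nonempty interior, and a Lipschitz, strongly $h$-hypomonotone operator $A:\Omega\to\ell_2$, such that* (1) *has no solution for any $f\in Q$.*

In particular, the right-hand sides without a solution can be dense in $\ell_2$. They can also have full measure for any prescribed Borel probability measure, because such a measure is carried by a $\sigma$-compact set.

Both parts use the same rank-one operator. Write $t_+=\max\{t,0\}$.

**Lemma 4.1.** *If $\|u\|_*\le1$, then the operator*

$$G_ux=(1-\|x\|)_+^2\,(\langle u,x\rangle-2)\,u$$

*is strongly $9$-hypomonotone on $X$.*

**Proof.** Put $\chi_x=(1-\|x\|)_+$ and $a_x=\langle u,x\rangle-2$. Then

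$$\langle G_ux-G_uy,x-y\rangle=(\chi_xa_x-\chi_ya_y)^2-(\chi_x-\chi_y)^2a_xa_y.$$

Let $s=\|x\|\le r=\|y\|$. If $r\le1$, then $|a_xa_y|\le9$ and $\chi_x-\chi_y=r-s$. If $s\le1<r$, then $|a_xa_y|\le9r$ and $(1-s)^2r\le(r-sr)^2\le(r-s)^2$. If $s>1$, the expression vanishes. □

**Proof of Theorem 4.1.** (i) Choose unit functionals $\phi_n$ separating the points of $X$, and put $Kx=\sum_{n\ge1}2^{-n}\langle\phi_n,x\rangle\phi_n$. Then $\langle Kx,x\rangle>0$ for $x\ne0$. The linear operator $K$ is compact, so there is a unit vector $u\in X^*\setminus K(X)$. Define

$$Ax=Kx+\tfrac h9G_ux+(\|x\|-1)_+Jx.$$

The last term is the gradient of a convex function, so it is monotone. Thus $A$ is strongly $h$-hypomonotone. It is also demicontinuous and coercive. If $\|x\|<1$, then $Ax=0$ would imply $u\in K(X)$. If $\|x\|\ge1$, then $\langle Ax,x\rangle>0$.

(ii) Write $Q$ as an increasing union of compact sets $Q_k$. Choose integers $0=n_0<n_1<\cdots$ such that

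$$\sum_{i>n_{k-1}}f(i)^2<16^{-k}\quad\text{for }f\in Q_k,\ k\ge2.$$

For $k\ge1$, let $P_k$ be the projection onto the coordinates in $(n_{k-1},n_k]$. Every $f\in Q$ satisfies $\|P_kf\|<4^{-k}$ for all large $k$. Choose $u$ with $\|P_ku\|=1/(2k)$, so that $\|u\|\le1$. Put

$$\Omega=\Big\{x:\ \sum_{k\le n}\|P_kx\|^2\le1-4^{-n}\ \text{ for all }n\ge1\Big\},\qquad A=\sum_{k\ge1}2^{-k}P_k+\tfrac h9G_u.$$

The set $\Omega$ lies between the balls of radii $\sqrt3/2$ and $1$. On it, $A$ is Lipschitz and strongly $h$-hypomonotone. Suppose that $x$ solves (1) for some $f\in Q$.

*Case 1: $\|x\|<1$.* Whenever $\|x\|^2<1-4^{-k}$, all small displacements of $x$ in the range of $P_k$ remain in $\Omega$. Hence $P_k(Ax-f)=0$ for large $k$. This means that

$$2^{-k}P_kx-P_kf=cP_ku,$$

with $c>0$ independent of $k$. The left side has norm $O(2^{-k})$, while the right side has norm $c/(2k)$. This is impossible.

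*Case 2: $\|x\|=1$.* Now $G_ux=0$, and $\sum_{k>n}\|P_kx\|^2\ge4^{-n}$ for all $n$. So $\|P_kx\|\ge2^{-k}$ for infinitely many $k$. For a large such $k$,

$$\langle Ax-f,P_kx\rangle\ge\|P_kx\|\,(4^{-k}-\|P_kf\|)>0.$$

Since $y=x-P_kx$ belongs to $\Omega$, this contradicts (1). □

## 5 The Need for a Selection Rule

For $\alpha<h$, problem (2) may have several solutions. One could hope that for generic $f$ all of them approach $\mathcal S_0(f)$, at least if the data errors are $o(\alpha)$, as in [1]. This is false.

**Theorem 5.1.** *Let $X=\ell_p$ with $2<p<\infty$, and let $\Omega$ be its closed unit ball. There are an operator $A$ with bounded range satisfying* (**A1**) *and* (**A2**)*, and an open ball $U\subseteq X^*$, with the following property. For every $f$ in a residual subset of $U$, there are $0<\alpha_k\to0$, $f^k\in X^*$ and $x^k\in\mathcal S_{\alpha_k}(f^k)$ such that*

$$\|f^k-f\|_*\le\alpha_k^2\quad\text{and}\quad x^k\rightharpoonup w\notin\mathcal S_0(f).$$

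The proof rests on two lemmas. The first is an extension theorem of the type of Debrunner and Flor [7]. We call a subset of $X\times X^*$ strongly $h$-hypomonotone if any two of its points satisfy (3).

**Lemma 5.1.** *Let $B^*$ be the closed unit ball of $X^*$. Every strongly $h$-hypomonotone subset of $X\times B^*$ lies in the graph of an operator $A:X\to2^{B^*}$ satisfying* (**A1**) *and* (3) *on $X$.*

**Proof.** By Zorn's lemma, the given set lies in a maximal strongly $h$-hypomonotone subset of $X\times B^*$. Let $A$ be the operator with this graph. By maximality, $A$ is convex valued and demiclosed. It remains to show that $Ax\ne\emptyset$ for each $x$.

Take finitely many points $(y^i,\eta^i)$ of the graph, and put $r_i=\|y^i\|$. For convex weights $\mu_i$, the vector $\xi=\sum\mu_i\eta^i\in B^*$ satisfies

$$\begin{aligned}\sum_i\mu_i\langle\xi-\eta^i,x-y^i\rangle&=\tfrac12\sum_{i,j}\mu_i\mu_j\langle\eta^i-\eta^j,y^i-y^j\rangle\\&\ge-\tfrac h2\sum_{i,j}\mu_i\mu_j(r_i-r_j)^2\ \ge\ -h\sum_i\mu_i(\|x\|-r_i)^2.\end{aligned}$$

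By the minimax theorem, some $\xi\in B^*$ satisfies $\langle\xi-\eta^i,x-y^i\rangle\ge-h(\|x\|-r_i)^2$ for all $i$. Weak compactness of $B^*$ gives one $\xi$ which serves the entire graph. By maximality, $\xi\in Ax$. □

Let $q=p/(p-1)\in(1,2)$, so that $X^*=\ell_q$. Since $(2q-1)/(q+1)<1$, we can fix $a$ with

$$0<a<\frac{q-1}{q+1}\quad\text{and}\quad\theta:=(1-a)\big(q-\tfrac12\big)<1.$$

Then $ap<1$ and $c:=q-1-2aq/(1+a)>0$.

Identify a sequence $f$ with the step function equal to $f(n)$ on $[n,n+1)$, $n\ge1$. Put $\tau_f(s)=\int_s^\infty|f|^q$ and $\varphi(t)=|t|^{q-1}\operatorname{sgn}t$. Define

$$(Wf)(n)=\varphi(f(n))\int_n^{n+1}\tau_f(s)^{-a}\,ds,$$

with $(Wf)(n)=0$ when $f(n)=0$. The proof of part (b) below is the usual proof of Hardy's inequality.

**Lemma 5.2.** (a) *Each coordinate of $Wf$ depends continuously on $f\in\ell_q$, and $\|Wf\|^p\le\|f\|_*^{q(1-ap)}/(1-ap)$.*

(b) *If $f$ and $d$ are finitely supported and $d(n)=0$ for $n\ge i$, then*

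$$\langle f-d,Wf-Wd\rangle\ge c\,\tau_f(i)^{1-a}.$$

**Proof.** (a) On $[n,n+1)$ we have $\tau_f(s)\ge(n+1-s)|f(n)|^q$. Dominated convergence gives continuity where $f(n)\ne0$. The same bound gives $|(Wf)(n)|\le|f(n)|^{q-1-aq}/(1-a)$, and hence continuity where $f(n)=0$. By Jensen's inequality, $\|Wf\|^p\le\int|f|^q\tau_f^{-ap}$, which is the stated estimate.

(b) Put $v=f-d$, $g=d+tv$ and $\psi(t)=\langle v,Wg\rangle$. By (a), $\psi$ is continuous on $[0,1]$. Let $E$ be the finite union of intervals on which $f$ or $d$ is nonzero; we may assume that $E\neq\emptyset$. For all but finitely many $t$, the function $g$ has no zero on $E$. For such $t$, put $\tau=\tau_g$, $\Phi(s)=\int_s^\infty\varphi(g)v$ and

$$P=\int_E|g|^{q-2}v^2\tau^{-a},\qquad N=\int_E\varphi(g)v\,\Phi\,\tau^{-a-1},\qquad H=\int_E|g|^q\Phi^2\tau^{-a-2}.$$

We have $|\Phi|\le\tau\max_E|v/g|$, and $\tau^{-a}$ is integrable on $E$. These bounds are locally uniform in $t$. So the integrals are finite, and differentiation under the integral sign gives

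$$\psi'(t)=(q-1)P-aqN.$$

By the Cauchy-Schwarz inequality, $N^2\le PH$. The function $\Phi^2\tau^{-a-1}$ is nonnegative and tends to zero at the right end of $E$. Integrating its derivative gives $(1+a)H\le2N$. Hence $N\le2P/(1+a)$, and so $\psi'(t)\ge cP$.

On $[i,\infty)$ we have $g=tf$, $v=f$ and $\tau\le\tau_f(i)$. Since $q<2$ and $t\le1$, it follows that $P\ge\tau_f(i)^{1-a}$. Integration in $t$ finishes the proof. □

**Proof of Theorem 5.1.** Let $U$ be an open ball about $0$, of radius at most $1/2$, on which $\|Wf\|<1/4$. For $d\in U$, put $\kappa_i(d)=|d(i)|$ if $|d(i)|>c\,\tau_d(i)^{1-a}$, and $\kappa_i(d)=0$ otherwise. Since $|d(i)|^q=\tau_d(i)-\tau_d(i+1)$,

$$\sum_i\sqrt{\kappa_i(d)}\le c^{\frac12-q}\sum_{d(i)\ne0}|d(i)|^q\tau_d(i)^{-\theta}\le c^{\frac12-q}\int_0^1s^{-\theta}ds=:\Lambda<\infty.\tag{14}$$

Put $h=16(\Lambda+3)^2$ and $\beta_j=4^{-j}$ for $j\ge1$. Choose a sequence $\{d^j\}$ in $U$, every tail of which is dense in $U$, with $d^j(n)=0$ for $n\ge j$. Then choose $s_j\in[1/2,1]$ successively so that

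$$\sqrt h\,|s_j-s_i|\ge2\sqrt{\beta_i}+\sqrt{\kappa_i(d^j)},\quad\forall i<j.\tag{15}$$

This is possible because, by (14), the intervals forbidden for $s_j$ have total length at most $2(2+\Lambda)/\sqrt h<1/2$.

Let $e^j$ be the unit coordinate vectors. Define

$$y^j=Wd^j+b_je^j,\qquad\eta^j=d^j-\beta_jJy^j,$$

where $b_j\in(0,1]$ is chosen so that $\|y^j\|=s_j$. Note that $\eta^j\in B^*$. For $i<j$, Lemma 5.2(b) gives

$$\langle d^i-d^j,y^i-y^j\rangle=\langle d^i-d^j,Wd^i-Wd^j\rangle-b_id^j(i)\ge-\kappa_i(d^j).$$

Together with (15), this implies

$$\langle\eta^i-\eta^j,y^i-y^j\rangle\ge-\kappa_i(d^j)-4\beta_i\ge-h(s_i-s_j)^2.$$

Fix a unit vector $\xi^0\in X^*$. Adjoin to the pairs $(y^j,\eta^j)$ all pairs $(y,\xi^0)$ with $\|y\|\le1/4$. The enlarged set is still strongly $h$-hypomonotone, because

$$|\langle\xi^0-\eta^j,y-y^j\rangle|\le\tfrac52<\tfrac h{16}\le h(s_j-\|y\|)^2.$$

Extend this set by Lemma 5.1, and restrict the resulting operator $A$ to $\Omega$. By construction, $y^j\in\mathcal S_{\beta_j}(d^j)$.

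The vectors $f\in U$ with $\|f-d^j\|_*<\beta_j^2$ for infinitely many $j$ form a dense $G_\delta$ subset of $U$. Fix such an $f$. Along the corresponding subsequence, $y^j\rightharpoonup w:=Wf$ by Lemma 5.2(a).

Suppose that $w$ solves (1). Since $\|w\|<1/4$, we have $f\in Aw$. Apply (3) to $(w,f)$ and $(w+tv,\xi^0)$, divide by $t>0$, and let $t\to0$. We get $\langle\xi^0-f,v\rangle\ge0$ for every $v\in X$. Thus $f=\xi^0$, which contradicts $\|f\|_*<1/2$. □

The restriction $p>2$ is needed in this construction to obtain $\theta<1$. We do not know whether a selection rule is necessary for generic $f$ in Hilbert space. Nor do we know whether Theorem 2.1(ii) has an analogue for the approximants of minimal norm.
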